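# Dynamic Pricing with an Unknown Horizon: A Law of the Iterated Logarithm for Regret

Claude

*Autonomous unpublished manuscript*

**Abstract**

A seller who learns its demand curve while setting prices typically loses expected revenue of order $\sqrt T$ in $T$ periods. The seller, however, experiences a single sample path and rarely knows $T$. We determine how small the loss $R_T$ can be kept along that path. In smooth parametric demand models with any number of products, every policy satisfies $\limsup R_T/\sqrt{T\log\log T}\ge\sqrt{\Psi(\theta)}$ almost surely, at almost every regular parameter $\theta$. One policy satisfies the reverse inequality at every $\theta$. The constant $\Psi(\theta)$ is the value of a semidefinite program, and is a local form of the information ratio. The same constant gives the smallest regret that can be guaranteed with high probability, and for such guarantees knowledge of the horizon has no first-order value. The optimal policy overreacts to recent data, so that its average price is myopic while its current price is not. Expected regret behaves differently. An unknown horizon strictly raises its constant under linear demand, and keeping it of order $\sqrt T$ forces a pathwise loss of order $\sqrt T\log\log T$ infinitely often.

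**Keywords:** Dynamic pricing, exploration-exploitation, law of the iterated logarithm, information ratio, optimal design.

## 1 Introduction

A pricing policy is run once, and its results may be reviewed at any time. This paper asks how little revenue such a policy can lose.

**Overview of the problem.** A seller sets prices repeatedly without knowing the parameter $\theta$ of its demand model. Its *regret* $R_T$ is the sum, over the first $T$ periods, of the gaps between the optimal expected revenue and the expected revenue at the price charged. Since prices depend on data, $R_T$ is random.

Keskin and Zeevi (2014) study this problem for linear demand, with policies that do not take $T$ as an input. They show that worst-case expected regret is at least of order $\sqrt T$. They also show that expected regret is $O(\sqrt T\log T)$ if prices stay near the myopic price and information accumulates at rate $\sqrt t$.

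These results do not say what a seller can guarantee on the path that actually occurs. We answer that question, including the constant. For one product with linear demand, Gaussian shocks of variance $\sigma^2$, and optimal price $p^*$, the best possible behavior is

$$\limsup_{T\to\infty}\frac{R_T}{\sqrt{2T\log\log T}}=\sigma p^*\qquad\text{almost surely.}\tag{1.1}$$

By the classical law of the iterated logarithm, the revenue of a clairvoyant seller fluctuates about its mean with this same rate and constant.

**Focus on the average price.** Regret splits into the cost of price dispersion and the cost of having the wrong average price. The second term suggests treating the historical average price as an estimator of the optimal price. Our lower bound limits the accuracy of this estimator, and our policy makes it efficient.

**Related literature.** Broder and Rusmevichientong (2012), den Boer and Zwart (2014), and Keskin and Zeevi (2014) established the $\sqrt T$ scale for parametric pricing. Bu, Simchi-Levi and Xu (2022) determine the effect of offline data up to logarithmic factors. Constants have been studied in neighboring control problems. Ziemann and Sandberg (2022) prove instance-dependent lower bounds, and Wang, Pasquini, Colin and Hjalmarsson (2024) optimize an approximation to regret. Jia (2026) analyzes a continuous-time minimax problem, and the preprint arXiv:2612.11287 derives local minimax constants in a probing model. These control papers measure regret by its expectation.

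Exact pathwise laws go back to Lai and Robbins (1979), in a regulation problem whose cost is logarithmic. With finitely many arms, pathwise regret can grow arbitrarily slowly (Cowan and Katehakis 2020). Time-uniform upper bounds, with additional logarithmic factors, are known for linear bandits (Abbasi-Yadkori, Pál and Szepesvári 2011). Conflicts between the mean and the tail of regret are known for finitely many arms; see Lattimore and Szepesvári (2020, Chapter 17), Fan and Glynn (2021), and Simchi-Levi, Zheng and Zhu (2023). To our knowledge, the optimal almost-sure order of regret in parametric pricing was not previously known in the $\sqrt T$ regime, even for linear demand.

Several of our tools have precedents. Keskin and Zeevi obtain their lower bound by rotating the demand line about the optimal price; we rotate about the realized average price. Describing optimal regret by an allocation program follows Graves and Lai (1997), and our duality argument is of the kind used for E-optimal designs (Kiefer 1974). Iterated-logarithm lower bounds for sequential tests go back to Farrell (1964). Our treatment of quadratic forms follows Hsu, Kakade and Zhang (2012).

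**Main contributions and organization of the paper.** First, we find the optimal regret at high confidence levels, with its constant, and attain it without knowledge of the horizon (Theorems 1 and 2). Second, we prove a law of the iterated logarithm for optimal regret in general smooth models (Theorem 3). Third, we show that pathwise optimality and $O(\sqrt T)$ expected regret are incompatible (Theorem 4). Finally, for linear demand we compute the constant explicitly, and show that an unknown horizon does have a cost in expectation (Theorems 5 and 6).

Section 2 describes the model. Section 3 contains the general theory, Section 4 treats linear demand, and Section 5 concludes. All proofs are in the appendices.

## 2 Problem Formulation

**Basic model elements.** The seller offers $n$ products. In period $t$ it selects a price vector $p_t\in\mathcal P\subset[0,\infty)^n$. The unknown parameter is $\theta\in\Theta\subset\mathbb R^d$. Both $\mathcal P$ and $\Theta$ are compact and convex, with nonempty interior. Given the past, the demand vector $D_t$ has density

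$$\exp\{\eta\cdot D-A(\eta)\},\qquad \eta=\eta(p_t,\theta),\tag{2.1}$$

with respect to a fixed measure. We assume that $\eta(p,\theta)$ lies in the interior of the natural parameter space and that $\nabla^2A$ is positive definite. Gaussian, Bernoulli, Poisson, and multinomial demand are included, and the dependence on $(p,\theta)$ may be nonlinear.

Expected demand is $q(p,\theta)=\nabla A(\eta(p,\theta))$, and the demand shock is $\epsilon_t=D_t-q(p_t,\theta)$. With $G=\partial\eta/\partial\theta$, the Fisher information of one observation is

$$I(p,\theta)=G(p,\theta)^{\mathsf T}\,\nabla^2A(\eta(p,\theta))\,G(p,\theta).$$

Expected revenue is $r(p,\theta)=p\cdot q(p,\theta)$. Section 3 does not use this particular form, and applies to any objective satisfying the following assumptions.

**(A1)** The functions $\eta$ and $r$ are infinitely differentiable near $\mathcal P\times\Theta$.

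**(A2)** For each $\theta$, the function $r(\cdot,\theta)$ has a unique maximizer $\varphi(\theta)$ in $\mathcal P$. This maximizer is interior, and $M(\theta):=-\frac12\nabla_p^2r(\varphi(\theta),\theta)$ is positive definite.

**(A3)** There are a finite set $\mathcal X\subset\mathcal P$ and $c>0$ such that $\sum_{x\in\mathcal X}\|q(x,\theta)-q(x,\theta')\|^2\ge c\|\theta-\theta'\|^2$ for all $\theta,\theta'\in\Theta$.

Throughout, $c$ and $C$ denote positive constants whose values may change. By (A3), $\sum_{x\in\mathcal X}I(x,\theta)$ is uniformly positive definite. By (A1), (A2), and compactness, $\varphi$ is smooth, and the revenue gap $\delta(p,\theta):=r(\varphi(\theta),\theta)-r(p,\theta)$ satisfies

$$c\|p-\varphi(\theta)\|^2\le\delta(p,\theta)\le C\|p-\varphi(\theta)\|^2.\tag{2.2}$$

We call an interior point $\theta_0$ of $\Theta$ *regular* if $G$ has constant rank near $(\varphi(\theta_0),\theta_0)$. This holds whenever $G$ has full row rank at that point. In particular, every interior parameter is regular if each product has its own unknown intercept. With one product, it suffices that the optimal price is not an uninformative price.

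**Policies and performance metrics.** Let $H_t$ be the history of prices and demands through period $t$, together with an independent random seed. A *policy* $\pi$ selects each $p_{t+1}$ as a measurable function of $H_t$, and induces a probability measure $\mathbb P^\pi_\theta$. A seller who knows the horizon may use a different policy for each $T$. Regret and expected regret are

$$R_T=R_T(\theta)=\sum_{t=1}^T\delta(p_t,\theta),\qquad \Delta^\pi_\theta(T)=\mathbb E^\pi_\theta R_T.$$

We consider guarantees that fail with probability $e^{-\ell(T)}$. The *confidence exponent* $\ell:[1,\infty)\to[1,\infty)$ is continuously differentiable and satisfies

$$\ell(t)\to\infty,\qquad 0\le t\ell'(t)/\ell(t)\le1,\qquad t\ell'(t)/\ell(t)\to0.\tag{2.3}$$

Thus $\ell(t)=t^{o(1)}$. Failure probabilities of order $T^{-a}$ and $(\log T)^{-a}$ are covered for every $a>0$.

**The complexity constant.** Let $\Phi=\partial\varphi/\partial\theta$ and $L=M^{1/2}\Phi$. Define

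$$\Psi(\theta):=8\max\Big\{\operatorname{tr}\big(L(\theta)SL(\theta)^{\mathsf T}\big):\ S\succeq0,\ \ \operatorname{tr}\big(SI(p,\theta)\big)\le\delta(p,\theta)\ \text{ for all }p\in\mathcal P\Big\},\tag{2.4}$$

and put $\gamma(\theta):=\sqrt{\Psi(\theta)/8}$. The feasible set is compact by (A3). The matrix $S$ can be read as the covariance of a perturbation of $\theta$. The objective measures how far the perturbation moves the optimal price, and the constraints require that no price reveal it cheaply.

## 3 Analysis of the General Model

### 3.1 A Lower Bound on Regret

The idea is easiest to see for one product with demand $\alpha+\beta p$ and Gaussian shocks. Let $\bar p_t$ be the average price and $J_t=\sum_{s\le t}(p_s-\bar p_t)^2$. Then

$$R_t=|\beta|J_t+|\beta|\,t\,(\bar p_t-\varphi)^2.$$

Rotating the demand line about $\bar p_t$ so that $\varphi$ moves by $y$ lowers the log-likelihood by about $2\beta^2J_ty^2/(\sigma\varphi)^2$. To push regret above a level $b$, it is enough to take $|\beta|ty^2\approx b-|\beta|J_t$. Whatever the value of $J_t$, the loss in log-likelihood is then at most about $b^2/(2\sigma^2\varphi^2t)$.

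The next lemma makes this precise in the general model. Let $\mathbb Q^\pi$ be the finite measure $d\theta\,\mathbb P^\pi_\theta(dH)$ on parameter-history pairs, where $d\theta$ is Lebesgue measure on $\Theta$.

**Lemma 1 (transfer of probability to large regret)** *Let $\theta_0$ be regular and $0<\psi<\Psi(\theta_0)$. There exist $c,C>0$ such that the following holds for every sufficiently small ball $U$ centered at $\theta_0$ and all sequences $0<a_t\le b_t\le t^{1/2+o(1)}$. Let $E$ and $E'$ be measurable sets of pairs $(\theta,H_t)$ such that*

*(i) $\theta\in U$ and $R_t(\theta)\le a_t$ on $E$;*

*(ii) $(\theta',H_t)\in E'$ whenever $R_t(\theta')>b_t$ and $\|\theta'-\theta\|\le C\sqrt{b_t/t}$ for some $\theta$ with $(\theta,H_t)\in E$.*

*Then, uniformly in $\pi$, $E$, and $E'$ as $t\to\infty$,*

$$\mathbb Q^\pi(E')\ \ge\ c\,\exp\Big(-\frac{\min\{b_t^2,\,4a_tb_t\}}{\psi t}\Big)\big(\mathbb Q^\pi(E)-o(1)\big).$$

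The lemma keeps the data fixed and moves only the parameter. The direction of the move may therefore depend on the entire history, which is what allows us to handle arbitrary adaptive policies.

**Theorem 1 (lower bound at high confidence)** *Let $\theta_0$ be regular, let $0<\psi<\Psi(\theta_0)$, and let $U$ be a neighborhood of $\theta_0$. There exists $\varepsilon>0$ such that, for all large $T$,*

$$\inf_\pi\ \sup_{\theta\in U}\ \mathbb P^\pi_\theta\big\{R_T>\sqrt{\psi T\ell(T)}\big\}\ \ge\ e^{-(1-\varepsilon)\ell(T)}.$$

The infimum is taken separately for each $T$, so the bound also applies to a seller who knows the horizon.

### 3.2 An Asymptotically Optimal Policy

A *design* is a finitely supported positive measure $\mu$ on $\mathcal P$ whose support contains $\mathcal X$. Write $I_\mu(\theta)=\sum_x\mu(x)I(x,\theta)$, and define

$$\operatorname{cost}(\mu,\theta)=\sum_x\mu(x)\delta(x,\theta),\qquad \operatorname{var}(\mu,\theta)=\lambda_{\max}\big(L(\theta)I_\mu(\theta)^{-1}L(\theta)^{\mathsf T}\big).$$

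**Lemma 2 (balanced designs)** *For every $\theta\in\Theta$ and $g>\gamma(\theta)$, there is a design $\mu$ with $\max\{\operatorname{cost}(\mu,\theta),\operatorname{var}(\mu,\theta)\}<g$.*

Enumerate as $\mu^1,\mu^2,\dots$ the designs that have rational weights and atoms in a fixed countable dense subset of $\mathcal P$ containing $\mathcal X$. By continuity, these designs suffice in Lemma 2. The *size* of a design is the smallest $N$ such that it has at most $N$ atoms, each with weight in $[1/N,N]$.

The policy operates in cycles. Set $t_0=h_0=0$ and $t_1=1$, and for $k\ge1$ let

$$t_{k+1}=t_k+\big\lceil t_k/\sqrt{\ell(t_k)}\big\rceil,\qquad h_k=\sqrt{2t_k\ell(t_k)},$$

$$m_k=t_k-t_{k-1},\qquad s_k=h_k-h_{k-1},\qquad w_k=\frac{s_k/h_k}{m_k/t_k}.$$

By (2.3), $t_k/h_k$ is nondecreasing, $0<w_k\le1$, and $w_k\to\frac12$. The *menu* for cycle $k$ consists of $\mu^1$ and those $\mu^i$ with $i\le k$ whose size is at most $\log t_k$.

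**The average-tracking policy AT($\ell$).** Start from any $\widehat p_0\in\mathcal P$. Cycle $k$ has three phases.

1. *Pilot.* Charge each $x\in\mathcal X$ for $\lceil t_k^{0.4}\rceil$ periods. Let $\widetilde\theta_k\in\Theta$ be a least squares fit of $q(x,\cdot)$ to the resulting sample means.

2. *Testing.* Choose $\mu_k$ from the menu to minimize $\max\{\operatorname{cost},\operatorname{var}\}$ at $\widetilde\theta_k$. Charge each atom $x$ for $\lceil s_k\mu_k(x)\rceil$ periods, and let $\bar D_x$ be the mean demand in those periods. Let $Y_k$ be the projection onto $\mathcal P$ of the one-step estimate
$$\varphi(\widetilde\theta_k)+\Phi(\widetilde\theta_k)I_{\mu_k}(\widetilde\theta_k)^{-1}\sum_x\mu_k(x)G(x,\widetilde\theta_k)^{\mathsf T}\big(\bar D_x-q(x,\widetilde\theta_k)\big).\tag{3.1}$$

3. *Selling.* For $m_k$ periods, charge
$$x_k=(1-w_k)\,\widehat p_{k-1}+w_kY_k.\tag{3.2}$$
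Then set $\widehat p_k=h_k^{-1}\sum_{j\le k}s_jY_j$.

Here $\widehat p_k$ plays the role of the myopic price, being the estimate of $\varphi(\theta)$ from all tests so far. The selling price (3.2) gives weight about one half to the latest tests, although they form a vanishing fraction of the data. The weights are chosen so that

$$\frac1{t_k}\sum_{j\le k}m_jx_j=\widehat p_k\qquad\text{for every }k.\tag{3.3}$$

Thus the average selling price equals the myopic price at the end of each cycle.

**Lemma 3 (spectrum of the selling loss)** *Given inputs $y_1,\dots,y_k\in\mathbb R^n$, let $e_0=0$ and $e_j=h_j^{-1}\sum_{i\le j}s_iy_i$, and define outputs $y_j'=(1-w_j)e_{j-1}+w_jy_j$. Put $z=(\sqrt{s_j}\,y_j)_{j\le k}$. Then*

$$\sum_{j\le k}m_j\|y'_j\|^2=\frac{t_k}{h_k}\,z^{\mathsf T}\mathcal A_kz,$$

*where $\mathcal A_k$ is symmetric, has eigenvalues in $[0,1]$, and has trace at most $4n\sqrt{\ell(t_k)}$.*

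A seller who ran all the tests first and then charged one price for $t_k$ periods would face a quadratic form with the same largest eigenvalue, $t_k/h_k$. At high confidence levels only the largest eigenvalue matters.

**Theorem 2 (optimality without knowledge of the horizon)** *Let $\pi=\mathrm{AT}(\ell)$, $\theta_0\in\Theta$, and $\psi>\Psi(\theta_0)$. There exist a neighborhood $U$ of $\theta_0$ in $\Theta$ and $\varepsilon>0$ such that, for all large $T$,*

$$\sup_{\theta\in U}\ \mathbb P^\pi_\theta\big\{R_T>\sqrt{\psi T\ell(T)}\big\}\ \le\ e^{-(1+\varepsilon)\ell(T)}.$$

### 3.3 The Law of the Iterated Logarithm

Theorem 1 alone does not give a pathwise bound, because a policy might concentrate its failures on a small set of paths. Lemma 1 rules this out. The move it makes at time $t$ is too small to affect regret at much earlier times, so it bounds from below the probability of a *first* failure. This leads to our main result.

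**Theorem 3 (law of the iterated logarithm for optimal regret)**

*(i) For every policy $\pi$ and Lebesgue-almost every regular $\theta$,*

$$\limsup_{T\to\infty}\frac{R_T}{\sqrt{T\log\log T}}\ \ge\ \sqrt{\Psi(\theta)}\qquad\mathbb P^\pi_\theta\text{-almost surely.}$$

*(ii) Let $\pi=\mathrm{AT}(\ell)$ with $\ell(t)=\log\log(t+16)$. For every $\theta\in\Theta$,*

$$\limsup_{T\to\infty}\frac{R_T}{\sqrt{T\log\log T}}\ \le\ \sqrt{\Psi(\theta)}\qquad\mathbb P^\pi_\theta\text{-almost surely.}$$

**Remark** An exceptional set is unavoidable in (i), since a constant price has zero regret wherever it happens to be optimal.

Policies that do better in expectation pay for it along the path.

**Theorem 4 (conflict between expected and pathwise regret)** *Let $0\le y<\frac12$ and let $\pi$ be any policy. For almost every regular $\theta$ such that $\Psi(\theta)>0$ and $\Delta^\pi_\theta(T)=O\big(\sqrt T(\log\log T)^y\big)$,*

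$$\limsup_{T\to\infty}\frac{R_T}{\sqrt T\,(\log\log T)^{1-y}}>0\qquad\mathbb P^\pi_\theta\text{-almost surely.}$$

### 3.4 Qualitative Insights

**How much to experiment.** Keskin and Zeevi (2014) recommend keeping information above an envelope of order $\sqrt t$. Our pathwise optimal policy uses the larger envelope $\sqrt{t\log\log t}$. It spends half of the regret allowance on tests, and reserves the other half for rare runs of misleading data. Its tests control the worst direction of pricing error, because a rare large error tends to occur in that direction.

**The information ratio.** Minimizing first over the scale of $\mu$, and then over its shape, shows that (2.4) is equivalent to

$$\Psi(\theta)=\sup_{S\succeq0,\ S\ne0}\ \inf_\mu\ \frac{\big(\operatorname{cost}(\mu,\theta)+\operatorname{tr}(LSL^{\mathsf T})\big)^2}{\frac12\operatorname{tr}\big(SI_\mu(\theta)\big)}.$$

For a belief concentrated near $\theta$ with covariance $S$, the numerator approximates squared one-period regret, and the denominator approximates information gain. So $\Psi$ is a local version of the information ratio of Russo and Van Roy (2016, 2018). They bound Bayesian regret by the square root of (ratio) × (horizon) × (entropy). By Theorem 3, this expression is exact along sample paths when entropy is replaced by $\log\log T$.

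**The role of overreaction.** The following calculation is only formal, and no theorem relies on it. If the selling price were $\widehat p_k$, the counterpart of $\mathcal A_k$ in the continuum limit would have the spectrum of the kernel $\max(s,t)^{-1/2}$ on $[0,1]^2$. Its largest eigenvalue is $8/j_0^2\approx1.38$, where $j_0$ is the first zero of the Bessel function $J_0$. This suggests that myopic selling combined with separate tests loses about 18% more than necessary.

## 4 Linear Demand

Let $D_t=a+Bp_t+\epsilon_t$, where the shocks have independent $\mathcal N(0,\sigma^2)$ coordinates and $B+B^{\mathsf T}$ is negative definite.

### 4.1 The Constant, with and without Incumbent Prices

Suppose the seller knows expected demand at $K$ affinely independent *incumbent prices*, where $0\le K\le n$. Then $\theta$ is an affine coordinate on the set of pairs $(a,B)$ consistent with this knowledge. Keskin and Zeevi (2014) consider $K=0$ and $K=1$.

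**Theorem 5 (explicit constant)** *If $\theta$ is interior and $\varphi(\theta)$ is outside the affine hull of the incumbent prices, then $\theta$ is regular and*

$$\Psi(\theta)=2(n-K)\,\sigma^2\|\varphi(\theta)\|^2.$$

For $K<n$, the optimal pathwise envelope of regret is therefore $\sigma\|\varphi(\theta)\|\sqrt{2(n-K)T\log\log T}$, which includes (1.1). The upper bounds use only the mean, the covariance, and a finite exponential moment of the shocks. They therefore hold with the same constant for light-tailed non-Gaussian shocks.

**Remark** If $\Delta^\pi_\theta(T)=O(\log T)$, then $R_T=O(\log^3T)$ almost surely, by Markov's inequality and the Borel-Cantelli lemma along powers of two. Hence, for $n\ge2$ and one incumbent price, no policy has logarithmic expected regret on a set of parameters of positive measure. The rate stated in Theorem 8 of Keskin and Zeevi (2014, January version) is thus not attainable on such a set. Their inequality (B.15) treats an information metric built from perturbations about a nominal price as though it were built from full deviations from the incumbent price. Their single-product theorem is unaffected.

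### 4.2 The Cost of an Unknown Horizon in Expectation

Theorems 1 and 2 show that the horizon has no first-order value at high confidence levels. The corresponding statement for expected regret is false.

**Theorem 6 (value of knowing the horizon)** *Let $n=1$ and $K=0$, and let $\theta_0$ be interior.*

*(i) For every $\varepsilon>0$, there are a neighborhood $U$ of $\theta_0$ and policies $\pi_T$ such that $\sup_{\theta\in U}\Delta^{\pi_T}_\theta(T)\le(\sigma\varphi(\theta_0)+\varepsilon)\sqrt T$ for all large $T$.*

*(ii) For every single policy $\pi$ and every neighborhood $U$ of $\theta_0$,*

$$\limsup_{T\to\infty}\ \sup_{\theta\in U}\frac{\Delta^\pi_\theta(T)}{\sqrt T}\ \ge\ \frac{3}{2\sqrt2}\,\sigma\varphi(\theta_0).$$

## 5 Concluding Remarks

**On the assumptions.** Our lower bounds use regularity, and we do not identify the optimal constant at parameters where it fails. An example is an incumbent price that is itself optimal. The results are also asymptotic. Since $\log\log T$ grows very slowly, Theorems 1 and 2 with a larger confidence exponent may be more relevant at practical horizons.

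**Discussion of main contributions.** One semidefinite program determines both the best high-confidence guarantee and the best almost-sure growth of regret. Both are attained by combining balanced tests with a rule that keeps the average selling price myopic. For expected regret with an unknown horizon, we have proved a strictly positive penalty, but its exact size remains open.

## Appendix A: Proofs of the Results in Section 3

### A.1 A Lower Bound on Regret

**Proof of Lemma 1.** Write $p_0=\varphi(\theta_0)$ and $G_0=G(p_0,\theta_0)$, and evaluate $M$, $L$, and $\gamma$ at $\theta_0$. Fix a small $\varepsilon>0$, to be specified in the last step.

*Step 1: Choose directions and coordinates.* Let $S=\sum_jv_jv_j^{\mathsf T}$ attain the maximum in (2.4). The constraint at $p_0$ gives $G_0v_j=0$. Discard the vectors with $Lv_j=0$, and put $u_j=v_j/\|Lv_j\|$ and $\omega_j=\|Lv_j\|^2/\gamma^2$. Then $\sum_j\omega_j=1$, $\|Lu_j\|=1$, and

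$$\sum_j\omega_j\,u_j^{\mathsf T}I(p,\theta_0)u_j\le\gamma^{-2}\delta(p,\theta_0)\qquad\text{for all }p\in\mathcal P.\tag{A.1}$$

Let $G_0^+$ be the pseudoinverse of $G_0$, and let $P_0$ be the orthogonal projection onto $\ker G_0$. For $x$ near $p_0$, define

$$F_x(\theta)=\theta_0+G_0^+\big(\eta(x,\theta)-\eta(x,\theta_0)\big)+P_0(\theta-\theta_0).$$

This map fixes $\theta_0$, and its derivative there is the identity when $x=p_0$. It therefore has a local inverse $\vartheta_x(\xi)$ that is smooth in $(x,\xi)$. Put $\zeta(p,x,\xi)=\eta(p,\vartheta_x(\xi))$, and let $\partial_j$ denote differentiation in $\xi$ along $u_j$.

The matrix $Z=\partial_\xi\zeta(x,x,\xi)$ satisfies $G_0^+Z=\mathrm{Id}-P_0$, so $\ker Z\subseteq\ker G_0$. By regularity the two matrices have the same rank, and hence the same kernel. Thus

$$\partial_j\zeta(x,x,\xi)=0\quad\text{and}\quad\partial_j^2\zeta(x,x,\xi)=0.\tag{A.2}$$

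*Step 2: Compare information with the cost of dispersion.* Define

$$i_j(p,x,\xi)=(\partial_j\zeta)^{\mathsf T}\nabla^2A(\zeta)\,\partial_j\zeta,\qquad V(p,x,\theta)=r(x,\theta)+\nabla_pr(x,\theta)\cdot(p-x)-r(p,\theta).$$

Let $\mathcal B$ be the ball of radius $\rho$ about $\theta_0$. We claim that, for small $\rho$, the following hold whenever $p\in\mathcal P$, $\|x-p_0\|\le\rho$, and $\theta=\vartheta_x(\xi)$ with $\xi\in\mathcal B$:

$$V(p,x,\theta_0)\ge c\|p-x\|^2,\qquad V(p,x,\theta)\ge(1-\varepsilon)V(p,x,\theta_0),\tag{A.3}$$

$$\sum_j\omega_j\sup_{\xi\in\mathcal B}i_j(p,x,\xi)\le(1+\varepsilon)\gamma^{-2}V(p,x,\theta_0).\tag{A.4}$$

By Taylor's formula and (A.2), $V$ and each $i_j$ are quadratic forms in $p-x$, with matrices that depend continuously on all the arguments. Suppose the claim fails along a sequence with $\rho\to0$, where $c$ is half the constant in (2.2). Divide by $\|p-x\|^2$, and pass to a subsequence along which both $p$ and the unit vector in the direction $p-x$ converge.

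If the limit of $p$ differs from $p_0$, we contradict (2.2) or (A.1), because $V(p,p_0,\theta_0)=\delta(p,\theta_0)$. If the limit is $p_0$, we contradict the limits of those inequalities along the ray from $p_0$ in the limiting direction. That ray is available because $p_0$ is interior. This proves the claim.

Shrinking $\rho$, we may also assume that the Jacobian determinant of $\vartheta_x$ lies in $[\frac12,2]$, that all sets $\vartheta_x(\mathcal B)$ lie in one closed ball $\mathcal B'\subset\Theta$, and that

$$\delta(x,\theta)\ge(1-\varepsilon)\|M^{1/2}(\varphi(\theta)-x)\|^2,\qquad Lu_j\cdot\partial_j\big[M^{1/2}\varphi(\vartheta_x(\xi))\big]\ge1-\varepsilon.\tag{A.5}$$

Take $U$ so small that $\varphi(U)$ lies within $\rho/2$ of $p_0$, and each $F_x(U)$ lies within $\rho/2$ of $\theta_0$.

*Step 3: Remove atypical shocks.* For a pair $(\theta,H_t)$ and a multi-index $\alpha$, let

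$$N_\alpha(\theta')=\sum_{s\le t}\mathbf 1\{R_s(\theta)\le a_t\}\ \epsilon_s\cdot\big(\partial_\theta^\alpha\eta(p_s,\theta')-\partial_\theta^\alpha\eta(\varphi(\theta),\theta')\big),$$

where $\epsilon_s=D_s-q(p_s,\theta)$. The indicator is predictable, so (2.2) gives $\mathbb E^\pi_\theta N_\alpha(\theta')^2\le Ca_t$ for $|\alpha|\le d+2$. Sobolev's inequality on $\mathcal B'$ then gives $\mathbb E^\pi_\theta\sup_{\mathcal B'}N_\alpha^2\le Ca_t$ for $|\alpha|\le2$.

Let $E_0$ be the subset of $E$ on which

$$\Big\|\sum_{s\le t}\epsilon_s\Big\|\le t^{0.55},\qquad\max_{|\alpha|\le2}\ \sup_{\mathcal B'}|N_\alpha|\le t^{0.3}.\tag{A.6}$$

By Chebyshev's inequality, $\mathbb Q^\pi(E_0)\ge\mathbb Q^\pi(E)-o(1)$, uniformly in $\pi$. On $E$, all the indicators in $N_\alpha$ equal one.

*Step 4: Restrict to a line.* Fix a history $H_t$ whose section $\mathcal S=\{\theta:(\theta,H_t)\in E_0\}$ is nonempty, and put $x=\bar p_t$. For $\theta\in\mathcal S$, (2.2) and Jensen's inequality give

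$$\|x-\varphi(\theta)\|\le C\sqrt{a_t/t}\le t^{-1/4+o(1)}.$$

Hence $\|x-p_0\|\le\rho$ for large $t$. Since $\sum_s(p_s-x)=0$, every $\theta$ satisfies

$$R_t(\theta)=\sum_{s\le t}V(p_s,x,\theta)+t\,\delta(x,\theta).\tag{A.7}$$

Let $W=\sum_sV(p_s,x,\theta_0)$. By (A.3) and (A.7), $0\le W\le a_t/(1-\varepsilon)$. By (A.4), there is an index $j$, depending only on the history, such that

$$\sum_{s\le t}i_j(p_s,x,\xi)\le(1+\varepsilon)\gamma^{-2}W\qquad\text{for all }\xi\in\mathcal B.\tag{A.8}$$

Consider a chord of $\mathcal B$ parallel to $u_j$ that contains $F_x(\theta^*)$ for some $\theta^*\in\mathcal S$. Along it, the function $Lu_j\cdot M^{1/2}(\varphi(\vartheta_x(\xi))-x)$ has slope at least $1-\varepsilon$, and it is $o(1)$ at $F_x(\theta^*)$. It therefore vanishes at a point $\xi_0$ within $o(1)$ of $F_x(\theta^*)$. Write $\theta(\tau)=\vartheta_x(\xi_0+\tau u_j)$. By (A.3), (A.5), and (A.7), on the whole chord,

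$$R_t(\theta(\tau))\ge(1-\varepsilon)^3(W+t\tau^2).$$

Define $w>0$ by $(1-\varepsilon)^3(W+tw^2)=b_t$, so that $w\le C\sqrt{b_t/t}$. All points of $\mathcal S$ on this curve have $|\tau|\le w$. Points with $w<|\tau|\le2w$ have regret above $b_t$ and lie within $C\sqrt{b_t/t}$ of $\theta^*$. By (ii), they belong to the section of $E'$.

*Step 5: Bound the curvature of the likelihood.* Let $f(\tau)$ be the log-likelihood of $H_t$ at $\theta(\tau)$. With $\xi=\xi_0+\tau u_j$,

$$-f''(\tau)=\sum_si_j(p_s,x,\xi)-\sum_s\big(D_s-q(p_s,\theta(\tau))\big)\cdot\partial_j^2\zeta(p_s,x,\xi).$$

For $|\tau|\le2w$, split $D_s-q(p_s,\theta(\tau))$ into the shock $\epsilon_s$ under $\theta^*$ and the difference $q(p_s,\theta^*)-q(p_s,\theta(\tau))$. By (A.2), the difference is $O(w\|p_s-x\|)$, and $\partial_j^2\zeta=O(\|p_s-x\|)$. The differences therefore contribute $O(wW)\le t^{1/4+o(1)}$.

For the shocks, note that $\partial_j^2\zeta(p,x,\xi)$ is a linear combination of the derivatives $\partial_\theta^\alpha\eta(p,\theta(\tau))$ with $|\alpha|\le2$. Its coefficients are bounded and do not depend on $p$, and it vanishes at $p=x$. Add and subtract its value at $p=\varphi(\theta^*)$. By (A.6), the shocks contribute at most

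$$Ct^{0.3}+Ct^{0.55}\|x-\varphi(\theta^*)\|\le t^{0.3+o(1)}.$$

Together with (A.8), this shows that for large $t$,

$$-f''(\tau)\le\kappa:=(1+\varepsilon)\gamma^{-2}W+t^{1/3}\qquad\text{for }|\tau|\le2w.$$

*Step 6: Integrate.* The function $f(\tau)+\kappa\tau^2/2$ is convex on $[-2w,2w]$. Hence, for $w<y\le(1+\varepsilon)w$,

$$e^{f(y)}+e^{f(-y)}\ge e^{-\kappa y^2/2}\max_{|\tau|\le w}e^{f(\tau)}.$$

Integrating over $y$ gives

$$\int_{w<|\tau|\le(1+\varepsilon)w}e^f\,d\tau\ \ge\ \frac\varepsilon2\,e^{-\kappa(1+\varepsilon)^2w^2/2}\int_{|\tau|\le w}e^f\,d\tau.\tag{A.9}$$

Now $t^{1/3}w^2\to0$, and

$$W\,tw^2=W\big((1-\varepsilon)^{-3}b_t-W\big)\le\tfrac14(1-\varepsilon)^{-6}\min\{b_t^2,4a_tb_t\}.$$

Since $8\gamma^2=\Psi(\theta_0)>\psi$, we may choose $\varepsilon$ so that

$$\kappa(1+\varepsilon)^2w^2/2\le\frac{\min\{b_t^2,4a_tb_t\}}{\psi t}+o(1).$$

Integrate (A.9) over the chords parallel to $u_j$, and change variables back to $\theta$, which costs at most a factor of four. For each history, this compares the likelihood integrals over the sections of $E'$ and $E_0$. Integrating over histories completes the proof. ■

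**Proof of Theorem 1.** Choose $\psi_1\in(\psi,\Psi(\theta_0))$. Apply Lemma 1 with $\psi_1$, a small ball $U_1$ whose double lies in $U$, and $a_T=b_T=\sqrt{\psi T\ell(T)}$. Let

$$E=\{\theta\in U_1,\ R_T\le b_T\},\qquad E'=\{\theta\in U,\ R_T>b_T\}.$$

If $\mathbb Q^\pi(E)\le\frac12\operatorname{vol}(U_1)$, then $\mathbb Q^\pi(E')\ge\frac12\operatorname{vol}(U_1)$. Otherwise, the lemma gives $\mathbb Q^\pi(E')\ge ce^{-(\psi/\psi_1)\ell(T)}$ for large $T$. Any positive $\varepsilon<1-\psi/\psi_1$ therefore works. ■

### A.2 An Asymptotically Optimal Policy

**Proof of Lemma 2.** Suppress $\theta$. For $S\succeq0$ with trace one, let

$$F(p,S)=g^2\operatorname{tr}(SI(p))-\delta(p)\operatorname{tr}(LSL^{\mathsf T}).$$

For each such $S$, some $p$ has $F(p,S)>0$. If $\operatorname{tr}(LSL^{\mathsf T})=0$, this follows from (A3). Otherwise, its failure would make $g^2S/\operatorname{tr}(LSL^{\mathsf T})$ feasible in (2.4), with objective value $g^2>\gamma^2$.

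By compactness, finitely many prices suffice for all $S$. The minimax theorem gives a probability vector $\mu$ on these prices such that $\sum_p\mu(p)F(p,S)>0$ for all $S$. That is,

$$g^2I_\mu\succ\operatorname{cost}(\mu)\,L^{\mathsf T}L.$$

Thus $I_\mu$ is invertible and $\operatorname{cost}(\mu)\operatorname{var}(\mu)<g^2$. Rescale $\mu$ so that both factors are below $g$, and add small weights on $\mathcal X$. ■

**Proof of Lemma 3.** We have $e_j-e_{j-1}=(s_j/h_j)(y_j-e_{j-1})$, and so $t_je_j-t_{j-1}e_{j-1}=m_jy_j'$. This also proves (3.3). Hence $e_j$ is both the running mean of the inputs with weights $s_i$, and the running mean of the outputs with weights $m_i$. The updating formula for a weighted sum of squares gives

$$\sum_{j\le k}s_j\|y_j\|^2=h_k\|e_k\|^2+\sum_{j=2}^k\frac{h_jh_{j-1}}{s_j}\|e_j-e_{j-1}\|^2,$$

$$\sum_{j\le k}m_j\|y'_j\|^2=t_k\|e_k\|^2+\sum_{j=2}^k\frac{t_jt_{j-1}}{m_j}\|e_j-e_{j-1}\|^2.$$

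The first identity exhibits orthonormal coordinates for $z$, and the second form is diagonal in these coordinates. Its eigenvalues are $t_k/h_k$ and $w_jt_{j-1}/h_{j-1}$ for $2\le j\le k$, each with multiplicity $n$. None exceeds $t_k/h_k$.

Finally, $t_{j+1}\le2t_j$ and $m_{j+1}\ge t_j/\sqrt{\ell(t_j)}$ imply $t_j/h_j\le m_{j+1}/\sqrt{t_{j+1}}$. Therefore

$$\sum_{j\le k}t_j/h_j\le2\sqrt{t_{k+1}}\le4\sqrt{\ell(t_k)}\;t_k/h_k,$$

which gives the bound on the trace. ■

**Proof of Theorem 2.** Choose $g>g'>\gamma(\theta_0)$ and $\varepsilon_1\in(0,1)$ with $2(2+\varepsilon_1)^2g^2<\psi$. By Lemma 2 and continuity, some $\mu^i$ has both cost and var below $g'$ on a neighborhood $U$ of $\theta_0$. All estimates below are uniform over $\theta\in U$. Unless an argument is shown, model quantities are evaluated at $\theta$.

Let $k$ be the first index with $t_k\ge T$. Then $R_T$ is at most the regret of the first $k$ cycles. Also $t_k/T\to1$, $\ell(t_k)/\ell(T)\to1$, $k=t_k^{o(1)}$, and $s_j=t_j^{1/2+o(1)}$. Call cycle $j\le k$ *late* if $t_j\ge t_k^{1/3}$, and *early* otherwise.

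*Step 1: Linearize the estimates.* Let $\mathcal E$ be the event that, in every late cycle $j$, each pilot mean has error at most $t_j^{-0.19}$ and each test mean has error at most $t_j^{-0.24}$. Chernoff's bound gives $\mathbb P^\pi_\theta(\mathcal E^c)\le\exp(-t_k^c)$ for some $c>0$ and large $k$. This is $o(e^{-2\ell(T)})$.

When the pilot bound holds in a late cycle $j$, (A3) gives $\|\widetilde\theta_j-\theta\|\le Ct_j^{-0.19}$. For a design of size $N$, the total mass, the norm of $I_\mu^{-1}$, and the Lipschitz constants in $\theta$ of $I_\mu^{-1}$, cost, and var are bounded by a polynomial in $N$. On the menu they are therefore $t_j^{o(1)}$. Since $\mu^i$ is eventually on the menu,

$$\max\{\operatorname{cost}(\mu_j,\theta),\operatorname{var}(\mu_j,\theta)\}\le g'+o(1).\tag{A.10}$$

Write $\bar\epsilon_x=\bar D_x-q(x,\theta)$ for the test errors in cycle $j$, and define

$$Z_j=\sqrt{s_j}\,LI_{\mu_j}^{-1}\sum_x\mu_j(x)G(x,\theta)^{\mathsf T}\bar\epsilon_x.$$

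Expand $q(x,\theta)$ and $\varphi(\theta)$ about $\widetilde\theta_j$. Because $\partial_\theta q=\nabla^2A\,G$, the terms of (3.1) that are linear in $\theta-\widetilde\theta_j$ cancel. The remainder is at most $t_j^{o(1)}\|\widetilde\theta_j-\theta\|\big(\|\widetilde\theta_j-\theta\|+\max_x\|\bar\epsilon_x\|\big)$. So on $\mathcal E$ the projection is inactive in late cycles, and

$$\sqrt{s_j}\,M^{1/2}(Y_j-\varphi)=Z_j+Z_j',\qquad\|Z_j\|\le t_j^{0.02},\qquad\|Z'_j\|\le t_j^{-0.12}.\tag{A.11}$$

*Step 2: Bound exponential moments.* Condition on the history through the pilot phase of a late cycle $j$, and suppose its pilot bound holds. Then $Z_j$ is a sum of independent centered terms. Its covariance is at most $LI_{\mu_j}^{-1}L^{\mathsf T}$, and each shock enters with a coefficient of norm at most $t_j^{-1/4+o(1)}$.

The cumulant generating function of a shock is $\frac12u^{\mathsf T}\nabla^2A\,u\,(1+O(\|u\|))$ near zero. By (A.10), the conditional expectation of $e^{v\cdot Z_j}$ is thus at most $e^{g\|v\|^2/2}$ when $\|v\|\le t_j^{0.03}$. For larger $v$, the bound $\|Z_j\|\le t_j^{0.02}$ already implies $v\cdot Z_j\le g\|v\|^2/2$.

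Let $z$ have blocks $Z_j$ for late cycles and zero blocks for early cycles. Conditioning successively, we obtain

$$\mathbb E^\pi_\theta\big[e^{v\cdot z};\mathcal E\big]\le e^{g\|v\|^2/2}\qquad\text{for all }v\in\mathbb R^{nk}.$$

Take $v=\sqrt{u/g}\,\mathcal A_k^{1/2}N$, where $0<u<1$ and $N$ is an independent standard Gaussian vector. Averaging over $N$ and using Lemma 3 gives

$$\mathbb E^\pi_\theta\big[e^{u\,z^{\mathsf T}\mathcal A_kz/(2g)};\mathcal E\big]\le\det(\mathrm{Id}-u\mathcal A_k)^{-1/2}\le(1-u)^{-2n\sqrt{\ell(t_k)}}.$$

Choose $u$ with $u(1+\varepsilon_1)>1+\varepsilon_1/2$. By Markov's inequality, for large $T$ the event

$$\mathcal E\cap\big\{z^{\mathsf T}\mathcal A_kz\le2g(1+\varepsilon_1)\ell(t_k)\big\}\tag{A.12}$$

has probability at least $1-e^{-(1+\varepsilon_1/3)\ell(T)}$.

*Step 3: Add up the losses on (A.12).* The pilots cost at most $t_k^{0.4+o(1)}$. The early tests and all rounding cost $o(h_k)$. By (A.10), the late tests cost at most $gh_k+o(h_k)$.

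For the selling phases, apply Lemma 3 to the inputs $y_j=M^{1/2}(Y_j-\varphi)$, whose outputs are $M^{1/2}(x_j-\varphi)$. The outputs are linear in the inputs, which we split into three parts.

- The late inputs $Z_j/\sqrt{s_j}$ give a weighted sum of squares of at most $(t_k/h_k)\,2g(1+\varepsilon_1)\ell(t_k)=(1+\varepsilon_1)gh_k$.
- The late inputs $Z'_j/\sqrt{s_j}$ give at most $(t_k/h_k)\sum_j\|Z'_j\|^2=o(h_k)$.
- The early inputs are bounded. If $j_0$ is the last early cycle, their outputs are bounded for $j\le j_0$, and have norm at most $Ch_{j_0}/h_{j-1}$ afterward. Since $m_j\le h_{j-1}^2$ for $j\ge2$, they give at most $Ct_{j_0}+Ckh_{j_0}^2=o(h_k)$.

By the triangle inequality for the weighted Euclidean norm,

$$\sum_{j\le k}m_j\|M^{1/2}(x_j-\varphi)\|^2\le\big((1+\varepsilon_1)g+o(1)\big)h_k.$$

Selling phases with $t_j<t_k^{0.4}$ cost $o(h_k)$. In the others, $x_j-\varphi=o(1)$ uniformly, by (A.11) and because the early inputs have vanishing weight. There $\delta(x_j,\theta)=(1+o(1))\|M^{1/2}(x_j-\varphi)\|^2$. Hence, for large $T$,

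$$R_T\le\big((2+\varepsilon_1)g+o(1)\big)\sqrt{2T\ell(T)}\le\sqrt{\psi T\ell(T)}.$$

Taking $\varepsilon=\varepsilon_1/3$ completes the proof. ■

### A.3 The Law of the Iterated Logarithm

Both remaining theorems use the following lemma. In this subsection $T_k=k!$, and we write $a(t)$ and $b(t)$ for the sequences in Lemma 1.

**Lemma 4 (first failures)** *Let $\psi$ and $U$ be as in Lemma 1. Let $b(t)$ be a positive multiple of $\sqrt t$ times a power of $\log\log t$. Suppose that, for some $\psi'<\psi$ and all large $t$,*

$$0<a(t)\le b(t),\qquad\min\{b(t)^2,4a(t)b(t)\}\le\psi'\,t\log\log t.$$

*Fix $\kappa\in(0,1)$ and a large $k_0$, and let*

$$E_k=\big\{\theta\in U;\ \ R_{T_j}\le\kappa b(T_j)\text{ for }k_0\le j<k;\ \ R_{T_k}\le a(T_k)\big\}.$$

*Then $\liminf_k\mathbb Q^\pi(E_k)=0$ for every policy $\pi$.*

**Proof.** By the envelope theorem and (2.2), $\|\nabla_\theta\delta(p,\theta)\|\le C\|p-\varphi(\theta)\|\le C\sqrt{\delta(p,\theta)}$. Taylor's formula then shows that $\sqrt{\delta(p,\cdot)}$ is Lipschitz, uniformly in $p$. Hence, for every history,

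$$\sqrt{R_t(\theta')}\le\sqrt{R_t(\theta)}+C\sqrt t\,\|\theta'-\theta\|.\tag{A.13}$$

Define the pairwise disjoint events

$$E'_k=\big\{R_{T_j}\le b(T_j)\text{ for }k_0\le j<k;\ \ R_{T_k}>b(T_k)\big\}.$$

The ratio of $b(T_k)/T_k$ to $b(T_j)/T_j$ tends to zero as $k\to\infty$, uniformly over $k_0\le j<k$. By (A.13), a move of size $C\sqrt{b(T_k)/T_k}$ therefore cannot raise $R_{T_j}$ from at most $\kappa b(T_j)$ to above $b(T_j)$ when $k$ is large. So $E_k$ and $E'_k$ satisfy the hypotheses of Lemma 1, and

$$\mathbb Q^\pi(E'_k)\ge c\,(\log k!)^{-\psi'/\psi}\big(\mathbb Q^\pi(E_k)-o(1)\big).$$

The left sides sum to at most $\operatorname{vol}(\Theta)$, whereas $\sum_k(\log k!)^{-\psi'/\psi}=\infty$. The claim follows. ■

**Proof of Theorem 3.** (i) Let $\theta_0$ be regular and $0<\psi''<\psi'<\psi<\Psi(\theta_0)$. Apply Lemma 4 with

$$b(t)=\sqrt{\psi't\log\log t},\qquad\kappa=\sqrt{\psi''/\psi'},\qquad a=\kappa b.$$

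The event $\{\theta\in U;\ R_{T_j}\le a(T_j)\text{ for all }j\ge k_0\}$ lies in every $E_k$, so it is $\mathbb Q^\pi$-null. Take the union over $k_0$ and apply Fubini's theorem. For almost every $\theta\in U$, the limit superior is then at least $\sqrt{\psi''}$ almost surely.

For each rational $\psi''>0$, countably many such balls cover the regular parameters with $\Psi(\theta)>\psi''$. This proves (i).

(ii) Fix $\psi>\Psi(\theta)$ and $y>1$. Along the horizons $\lceil y^i\rceil$, the bounds in Theorem 2 are $O(i^{-1-\varepsilon})$, and hence summable. By the Borel-Cantelli lemma and the monotonicity of $R_T$, the limit superior is at most $\sqrt{y\psi}$ almost surely. Let $y\downarrow1$ and $\psi\downarrow\Psi(\theta)$. ■

**Proof of Theorem 4.** Suppose the claim fails. By a countable covering, there are $\psi$ and $U$ as in Lemma 1, and a constant $K_0$, for which the following event has $\mathbb Q^\pi$-measure $m>0$:

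$$\theta\in U,\qquad\Delta^\pi_\theta(T)\le K_0\sqrt T(\log\log T)^y\ \text{ for all }T\ge16,\qquad R_T=o\big(\sqrt T(\log\log T)^{1-y}\big).$$

Let $K_1=4K_0\operatorname{vol}(U)/m$, and put

$$a(t)=K_1\sqrt t\,(\log\log t)^y,\qquad b(t)=\frac{\psi}{8K_1}\sqrt t\,(\log\log t)^{1-y}.$$

Then $a\le b$ eventually, and $4ab=\frac12\psi t\log\log t$. For large $k_0$, the part of the event on which $R_{T_j}\le\frac12b(T_j)$ for all $j\ge k_0$ has measure at least $3m/4$. By Markov's inequality, the further requirement $R_{T_k}\le a(T_k)$ removes measure at most $m/4$. Thus, with $\kappa=\frac12$, we have $\mathbb Q^\pi(E_k)\ge m/2$ for all large $k$. This contradicts Lemma 4. ■

## Appendix B: Proofs of the Results in Section 4

**Proof of Theorem 5.** A parameter direction $v$ corresponds to an affine map $\dot q(p)=\dot a+\dot Bp$ that vanishes at the incumbent prices. Since $\varphi$ is outside their affine hull, $\dot q(\varphi)$ can be any vector. So $G$ has full row rank there, and $\theta$ is regular. We have $M=-(B+B^{\mathsf T})/2$ and

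$$\delta(p,\theta)=(p-\varphi)^{\mathsf T}M(p-\varphi),\qquad v^{\mathsf T}I(p,\theta)v=\frac{\|\dot q(p)\|^2}{\sigma^2},\qquad Lv=\tfrac12M^{-1/2}\big(\dot q(\varphi)+\dot B^{\mathsf T}\varphi\big).$$

Let $\mathcal V$ be the $K$-dimensional span of the differences between the incumbent prices and $\varphi$. Because $\varphi$ is interior, $S=\sum_jv_jv_j^{\mathsf T}$ is feasible in (2.4) exactly when

$$\dot q_j(p)=\dot B_j(p-\varphi),\qquad\dot B_j\mathcal V=\{0\},\qquad\sum_j\dot B_j^{\mathsf T}\dot B_j\preceq\sigma^2M.$$

The matrix $N=M^{-1/2}\big(\sum_j\dot B_j^{\mathsf T}\dot B_j\big)M^{-1/2}$ then has rank at most $n-K$ and eigenvalues at most $\sigma^2$. Therefore

$$\sum_j\|Lv_j\|^2=\frac14\sum_j\|M^{-1/2}\dot B_j^{\mathsf T}\varphi\|^2\le\frac{\|\varphi\|^2}4\operatorname{tr}N\le\frac{(n-K)\sigma^2\|\varphi\|^2}4.$$

Equality holds for $\dot B_j=\sigma\|\varphi\|^{-1}\varphi\,e_j^{\mathsf T}M^{1/2}$, where $(e_j)$ is an orthonormal basis of $(M^{1/2}\mathcal V)^\perp$. ■

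**Proof of Theorem 6.** Write $\theta=(\alpha,\beta)$ for the intercept and slope.

(i) By Theorem 5, $2\gamma(\theta_0)=\sigma\varphi(\theta_0)$. By Lemma 2, some design $\mu$ satisfies $\operatorname{cost}+\operatorname{var}<\sigma\varphi(\theta_0)+\varepsilon/2$ on a small ball $U$ about $\theta_0$. Charge each atom $x$ for $\lceil\sqrt T\mu(x)\rceil$ periods. The least squares estimate $\widehat\theta$ is Gaussian and unbiased, with covariance at most $T^{-1/2}I_\mu^{-1}$.

Project $\widehat\theta$ onto $\Theta$, and charge the corresponding optimal price thereafter. The loss per period is at most $\|L(\widehat\theta-\theta)\|^2+C\|\widehat\theta-\theta\|^3$. Since $n=1$, total expected regret is at most $(\operatorname{cost}+\operatorname{var})\sqrt T+O(T^{1/4})$.

(ii) Let $\nu$ be a prior density that is the square of a smooth function supported in a small ball about $\theta_0$. Let $\mathbb E$ denote joint expectation. Put

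$$Q_t=\sum_{s\le t}\mathbb E(p_s-\varphi)^2,\qquad\Gamma_t=t^2\,\mathbb E(\bar p_t-\varphi)^2,\qquad a_0=\sigma\,\mathbb E\frac{\varphi}{2|\beta|}.$$

Then $\mathbb EJ_t=Q_t-\Gamma_t/t$. We may assume that $Q_t=O(\sqrt t)$, since otherwise the claim is immediate. In particular, $\Gamma_t=O(t^{3/2})$.

*Step 1: Bound the estimation error.* We adapt the van Trees argument (Gill and Levit 1995) to a data-dependent direction. For a fixed history, let $X=\partial_\beta-\bar p_t\partial_\alpha$, let $f$ be the log-likelihood, and let $\Sigma=Xf+X\log\nu$. Then

$$X^2f=-J_t/\sigma^2,\qquad X\varphi=\frac{2\varphi-\bar p_t}{2|\beta|}.$$

For any bounded function $\widehat y$ of $H_t$, integration by parts in $\theta$ gives

$$\mathbb E[(\widehat y-\varphi)\Sigma]=\mathbb E[X\varphi]=a_0/\sigma+o(1),\qquad\mathbb E[\Sigma\,Xf]=\mathbb EJ_t/\sigma^2.$$

Since $\mathbb E(X\log\nu)^2$ is bounded, the second identity implies $(\mathbb E\Sigma^2)^{1/2}\le(\mathbb EJ_t)^{1/2}/\sigma+C$. Apply the Cauchy-Schwarz inequality to the first identity. Taking $\widehat y=\bar p_t$ shows that $\mathbb EJ_t\to\infty$. Hence, uniformly in $\widehat y$,

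$$\mathbb E(\widehat y-\varphi)^2\cdot\mathbb EJ_t\ge a_0^2-o(1).\tag{B.1}$$

*Step 2: Average over horizons.* Let $v_t$ be the mean squared error of $\widehat y=(2p_{t+1}+3\bar p_t)/5$. Expand the square, and use $\Gamma_{t+1}-\Gamma_t\ge2t\,\mathbb E[(p_{t+1}-\varphi)(\bar p_t-\varphi)]$. This gives

$$\frac{25}4v_t\le Q_{t+1}-Q_t+\frac3{2t}(\Gamma_{t+1}-\Gamma_t)+\frac9{4t^2}\Gamma_t.$$

Multiply by $t^{-1/2}$ and sum by parts over $t\le N$. The boundary and remainder terms are bounded, so

$$\frac{25}4\sum_{t\le N}\frac{v_t}{\sqrt t}\le\sum_{t\le N}\Big(\frac{Q_t}{2t^{3/2}}+\frac{9\Gamma_t}{2t^{5/2}}\Big)+O(1)=\sum_{t\le N}\frac{5Q_t-\frac92\mathbb EJ_t}{t^{3/2}}+O(1).$$

By (B.1) and the arithmetic-geometric mean inequality,

$$\frac{25}4\sqrt t\,v_t+\frac{9\,\mathbb EJ_t}{2\sqrt t}\ge\frac{15}{\sqrt2}\,a_0-o(1).$$

It follows that $\sum_{t\le N}t^{-3/2}Q_t\ge(3a_0/\sqrt2-o(1))\log N$, and so $\limsup_tQ_t/\sqrt t\ge3a_0/\sqrt2$. Bayesian expected regret is at least $Q_t$ times the minimum of $|\beta|$ on the support of $\nu$. Shrinking that support to $\theta_0$ completes the proof. ■
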